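# A Correction and a Short Proof of the Convergence Theorem for a Simplicial Duality-Bounds Algorithm in Linear Multiplicative Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Zhou and Cao for minimizing a sum of products of two affine functions over a polytope. The proof rests on one estimate for the dual of the bounding linear program and needs no external result except linear programming duality. As printed, the theorem is false, because one group of multipliers is restricted in sign although the published proof treats the corresponding constraints as equations. With these multipliers free, we prove the theorem for every instance, together with an explicit error bound. The same proof covers the printed algorithm when the first factor of each product is nonnegative on the polytope. An example shows that this condition cannot simply be omitted.

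## 1. Introduction

*1.1. Problem and Applications.* Consider the linear multiplicative program

$$
(\mathrm{LMP})\qquad v=\min_{x\in X}\ h(x),\qquad h(x)=\sum_{i=1}^p f_i(x)g_i(x),\tag{1}
$$

where $f_i(x)=c_i^Tx+c_{i0}$, $g_i(x)=d_i^Tx+d_{i0}$, and $X=\{x\in\mathbb R^n\mid Ax\le b,\ x\ge0\}$ is nonempty and compact. Quadratic and bilinear programs over such polytopes can be written in this form; see [1] for applications. The assumption $g_i>0$ made in [1] will not be needed.

*1.2. Purpose and Content.* Branch and bound methods for (LMP) are compared in [2]. The reduction of duality gaps by partitioning is studied in [3, 4]. Following Benson's method for sums of ratios [5], Zhou and Cao [1] bisect simplices in $\mathbb R^p$ and bound each one by a linear program. Their main result [1, Theorem 9] says that, along any infinite nested sequence of simplices, every accumulation point of the associated dual solutions solves (LMP).

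That statement needs a correction. The linear program in [1] imposes $\theta\ge0$ on certain multipliers, so its dual contains inequalities $g_i(w)\le y_i$. The convergence proof uses equations instead [1, (31)], and these correspond to free $\theta$. Example 6 below refutes the statement with $\theta\ge0$. We therefore prove it under the following hypothesis.

> **(H)** Either $\theta$ is free, or $\theta\ge0$ and $f_1,\dots,f_p$ are nonnegative on $X$.

The first alternative places no restriction on the instance. The second leaves the printed algorithm unchanged. Proposition 7 determines what the printed algorithm minimizes in all remaining cases.

The only earlier proof for this algorithm that we know is the one in [1]. It uses an equivalent nonconvex problem, Lagrangian duality, a monotonicity property whose proof is referred to [5], and the exhaustiveness of bisection quoted from [6]. It then extracts three successive subsequences and passes to the limit in the dual objective and constraints. Our proof is the chain

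$$
v\le h(w)\le \mathrm{LB}(S)+K\operatorname{diam}S\le v+K\operatorname{diam}S,
$$

valid for every simplex $S$ selected for branching and its dual solution $w$, with a constant $K$. The equivalent problem, Lagrangian duality, monotonicity and the three extractions all become unnecessary, and no result of [1] is used.

Controlling a relaxation gap by the size of a cell is a standard idea, as is the best-bound argument of Lemma 3; see [6, 7]. The diameter bound of Lemma 2 is due to Kearfott [8], and we include a proof. Our contribution is the direct estimate of Lemma 1 for this particular bound, the resulting shorter proof, and the correction.

Section 2 treats the bound and Section 3 the algorithm. Section 4 proves convergence, Section 5 gives the counterexample, and Section 6 concludes.

## 2. Preliminaries

Write $f=(f_1,\dots,f_p)^T$, $g=(g_1,\dots,g_p)^T$ and $a_s=(c_{1s},\dots,c_{ps})^T$ for $0\le s\le n$. Then

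$$
h(x)=f(x)^Tg(x),\qquad f(x)=a_0+\sum_{s=1}^n x_sa_s .
$$

Norms are Euclidean. The diameter $\delta(S)$ of a simplex $S$ is the length of its longest edge. Put $K=\max_{x\in X}\sum_{s=1}^n x_s\|a_s\|$.

*2.1. Initial Simplex.* Let $l_i=\min_Xg_i$, $\gamma_i=\max_Xg_i$ and $\sigma=\min_X\sum_ig_i$. The search starts from

$$
S^0=\Big\{y\in\mathbb R^p\ \Big|\ y_i\le\gamma_i\ (1\le i\le p),\ \sum_iy_i\ge\sigma\Big\},
$$

which contains $g(X)$ by definition. If $\sigma=\sum_i\gamma_i$, then $g$ is constant on $X$ and (LMP) is a linear program. As in [1], we set this case aside, so $S^0$ is a $p$-dimensional simplex.

*2.2. Duality Bound.* For a simplex $S$ with vertices $\bar y^0,\dots,\bar y^p$, define $C(S)\in\mathbb R^n$ by

$$
C_s(S)=\min_j a_s^T\bar y^j=\min_{z\in S}a_s^Tz .
$$

The bounding program is

$$
\begin{aligned}
(\mathrm{LP}(S))\qquad \mathrm{LB}(S)=\max\quad&\sum_i\theta_id_{i0}-\lambda^Tb+t\\
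\text{s.t.}\quad&-\sum_i\theta_id_i-A^T\lambda\le C(S),\\
&\theta^T\bar y^j+t\le a_0^T\bar y^j\quad(0\le j\le p),\\
&\lambda\ge0,\quad t\text{ free},
\end{aligned}\tag{2}
$$

with either $\theta\ge0$, as printed in [1], or $\theta$ free.

We use linear programming duality in the following form. A feasible maximization program has the same value as its dual. This value is $+\infty$ if the dual is infeasible, and otherwise both optima are attained.

Program (2) is feasible. Indeed, $\max_{x\in X}(-C(S)^Tx)$ is finite, so duality gives $\lambda\ge0$ with $-A^T\lambda\le C(S)$; take $\theta=0$ and $t$ sufficiently negative.

Attach dual variables $w\ge0$ to the first $n$ constraints of (2) and $q_j\ge0$ to the next $p+1$. The column of $\lambda$ gives $Aw\le b$, and that of $t$ gives $\sum_jq_j=1$. Thus $y=\sum_jq_j\bar y^j$ ranges over $S$, and the dual reads

$$
\begin{aligned}
\mathrm{LB}(S)=\min\quad&\ell_S(w,y):=C(S)^Tw+a_0^Ty\\
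\text{s.t.}\quad&w\in X,\quad y\in S,\\
&g(w)=y\ \text{ if }\theta\text{ is free},\qquad g(w)\le y\ \text{ if }\theta\ge0 .
\end{aligned}\tag{3}
$$

A *dual point* of $S$ is the $w$-part of any optimal solution of (3).

**Lemma 1.** *(i) If $x\in X$ and $g(x)\in S$, then $\mathrm{LB}(S)\le h(x)$.*

*(ii) Under (H), every dual point $w$ of $S$ satisfies $h(w)\le\mathrm{LB}(S)+K\delta(S)$.*

*Proof.* For $x\in X$ and $y\in S$, each maximum below lies in $[0,\|a_s\|\delta(S)]$ and each $x_s$ is nonnegative. Hence

$$
0\le f(x)^Ty-\ell_S(x,y)=\sum_{s=1}^nx_s\max_{z\in S}a_s^T(y-z)\le K\delta(S).\tag{4}
$$

For (i), the pair $(x,g(x))$ is feasible in (3), so $\mathrm{LB}(S)\le\ell_S(x,g(x))\le h(x)$.

For (ii), let $(w,y)$ solve (3). Either alternative of (H) gives $f(w)^T(y-g(w))\ge0$, so $h(w)\le f(w)^Ty\le\mathrm{LB}(S)+K\delta(S)$. ∎

## 3. Global Optimizing Algorithm

*3.1. Branching Rule.* To *bisect* a simplex, take a longest edge and replace one or the other of its endpoints by its midpoint. The two resulting halves cover the simplex and have disjoint interiors. The *depth* of a simplex is the number of bisections leading to it from $S^0$. Put $\rho=\sqrt3/2$.

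**Lemma 2** (Kearfott [8]). *A simplex $S$ of depth $d$ has $\delta(S)\le\rho^{\lfloor d/p\rfloor}\delta(S^0)$.*

*Proof.* It suffices to show that $p$ successive bisections of a simplex $T$ leave no *long* edge, meaning one longer than $\rho\,\delta(T)$. Suppose that an edge $[u,u']$ of length $e\le\delta(T)$ is bisected at $m$. Since it is a longest edge, every vertex $z$ of the current simplex satisfies

$$
\|m-z\|^2=\tfrac12\|u-z\|^2+\tfrac12\|u'-z\|^2-\tfrac14e^2\le\tfrac34e^2 .
$$

So no new edge is long, and every long edge joins two vertices of $T$. If a long edge survived all $p$ bisections, each of them would have split a long edge and discarded a vertex of $T$. Only one vertex of $T$ would remain, whereas the surviving edge needs two. ∎

*3.2. Branch and Bound Algorithm.* Fix a tolerance $\varepsilon\ge0$. The algorithm maintains a family $Q_k$ of active simplices and an incumbent $x^k\in X$. Put

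$$
\mathrm{UB}_k=h(x^k),\qquad \mathrm{LB}_k=\min_{S\in Q_k}\mathrm{LB}(S),
$$

with $\mathrm{LB}_k=+\infty$ if $Q_k$ is empty.

*Step 1 (Initialization).* Set $k=0$ and $Q_0=\{S^0\}$, and let $x^0$ be a dual point of $S^0$.

*Step 2 (Termination).* Stop if $\mathrm{UB}_k-\mathrm{LB}_k\le\varepsilon$.

*Step 3 (Branching).* Select $S\in Q_k$ with $\mathrm{LB}(S)=\mathrm{LB}_k$ and replace it by its two halves.

*Step 4 (Infeasibility Test).* Delete a half if, for some $i$, it lies in $\{y_i<l_i\}$ or in $\{y_i>\gamma_i\}$.

*Step 5 (Bounding).* Solve (2) for each remaining half, computing a dual point when the value is finite. Let $x^{k+1}$ minimize $h$ among $x^k$ and these points.

*Step 6 (Deletion).* Delete any chosen simplices $T$ with $\mathrm{LB}(T)\ge\mathrm{UB}_{k+1}$. The rest form $Q_{k+1}$. Increase $k$ and return to Step 2.

Step 6 covers both deletion thresholds that appear in [1], namely $\mathrm{UB}$ and $\mathrm{UB}+\varepsilon$. Unlike [1], we also allow $\varepsilon=0$, since under (H) a run with $\varepsilon>0$ is always finite (Corollary 5).

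## 4. Convergence of the Algorithm

**Lemma 3.** *For every $k$, $\min\{\mathrm{LB}_k,\mathrm{UB}_k\}\le v$. In particular, every selected simplex $S$ has $\mathrm{LB}(S)\le v$.*

*Proof.* Let $x^*$ solve (LMP). The active and deleted simplices cover $S^0$, so one of them, $T$, contains $g(x^*)$. Lemma 1(i) gives $\mathrm{LB}(T)\le v$, and Step 4 cannot have deleted $T$. If $T$ is active, then $\mathrm{LB}_k\le\mathrm{LB}(T)$. If Step 6 deleted it, then $\mathrm{UB}_k\le\mathrm{LB}(T)$, because upper bounds never increase. This proves the first claim. The second follows because $S$ is selected only when $\mathrm{LB}(S)=\mathrm{LB}_k<\mathrm{UB}_k$. ∎

**Theorem 4.** *Assume (H). Let $S_0\supsetneq S_1\supsetneq\cdots$ be an infinite nested sequence of simplices generated by the algorithm, and let $w^r$ be any dual point of $S_r$. Then*

$$
0\le h(w^r)-v\le K\delta(S^0)\rho^{\lfloor r/p\rfloor}\qquad(r\ge0).\tag{5}
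$$

*Consequently, every accumulation point of $\{w^r\}$ is a global optimal solution of (LMP).*

*Proof.* Simplices on different branches have disjoint interiors, so $S_{r+1}$ descends from $S_r$. Hence $S_r$ was selected and has depth at least $r$. Since $w^r\in X$, Lemmas 1(ii) and 3 give

$$
v\le h(w^r)\le\mathrm{LB}(S_r)+K\delta(S_r)\le v+K\delta(S_r),
$$

and Lemma 2 yields (5). The last assertion holds because $X$ is closed and $h$ is continuous. ∎

The same lemmas give the convergence properties stated in [1, Corollaries 10 and 11], as well as finite termination.

**Corollary 5.** *Assume (H).*

*(i) If the algorithm stops at iteration $k$, then $h(x^k)\le v+\varepsilon$.*

*(ii) If $\varepsilon>0$ and $N\ge0$ is an integer with $K\delta(S^0)\rho^N\le\varepsilon$, it stops after at most $2^{pN}-1$ bisections.*

*(iii) If it never stops, then $\mathrm{LB}_k\to v$, $\mathrm{UB}_k\to v$, and every accumulation point of $\{x^k\}$ solves (LMP).*

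*Proof.* At termination, $\mathrm{UB}_k\le\min\{\mathrm{LB}_k,\mathrm{UB}_k\}+\varepsilon$, so Lemma 3 gives (i).

Let the simplex selected at iteration $k$ have depth $d$. The incumbent is at least as good as the dual point computed for that simplex, so Lemmas 1(ii) and 2 give

$$
\varepsilon<\mathrm{UB}_k-\mathrm{LB}_k\le K\delta(S^0)\rho^{\lfloor d/p\rfloor}.
$$

At most $2^j$ simplices have depth $j$, and none is selected twice. In (ii), the display forces $d<pN$, which gives the count. In (iii), the selected depths tend to infinity, so the gap tends to zero, while $\mathrm{LB}_k\le v\le\mathrm{UB}_k=h(x^k)$. ∎

## 5. Numerical Example

The following instance satisfies all the assumptions of [1] and refutes its Theorem 9 as printed.

**Example 6.** Use (2) with $\theta\ge0$, let $0\le\varepsilon<4$, and take

$$
X=[0,1]^2,\qquad f_i(x)=x_i-3,\qquad g_i(x)=x_i+1\quad(i=1,2).
$$

Each product $f_ig_i$ is strictly decreasing in $x_i\in[0,1]$. Thus $v=-8$, attained only at $(1,1)$, and $h$ has its maximum $-6$ at the origin.

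The simplex $S^0$ has vertices $(2,2)$, $(0,2)$ and $(2,0)$. For $S\subseteq S^0$, the objective of (3) is

$$
C(S)^Tw-3(y_1+y_2),\qquad C_s(S)=\min_{z\in S}z_s\ge0 .
$$

On the feasible set it is at least $-12$, with equality exactly when $y=(2,2)$ and $C(S)^Tw=0$. Hence $\mathrm{LB}(S)=-12$ if $(2,2)\in S$, and $\mathrm{LB}(S)>-12$ otherwise.

Since $(2,2)=g(1,1)$ and $\mathrm{UB}_k\ge-8$, no simplex containing $(2,2)$ is ever deleted. Therefore $\mathrm{LB}_k=-12$ for all $k$, the algorithm never stops, and every selected simplex contains $(2,2)$.

The selected simplices form an infinite tree with at most two children per node, so they include an infinite nested sequence $\{S_r\}$. By Lemma 2, $C(S_r)\to(2,2)$. For large $r$, the only dual point of $S_r$ is therefore $w^r=0$. The dual points converge to the global *maximizer* of $h$, however ties are broken.

Our argument also identifies the function that the printed algorithm does minimize. For $x\in X$, put

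$$
\begin{aligned}
\varphi(x)&=\min\{f(x)^Ty\mid g_i(x)\le y_i\le\gamma_i,\ 1\le i\le p\}\\
&=h(x)-\sum_i\max\{0,-f_i(x)\}\,(\gamma_i-g_i(x)).
\end{aligned}
$$

**Proposition 7.** *With $\theta\ge0$ and no sign condition on $f$, the conclusions of Theorem 4 hold with $h$ replaced by $\varphi$ and $v$ by $v_\varphi=\min_X\varphi$.*

*Proof.* The function $\varphi$ is continuous. Choose $x^*\in X$ and $y^*$ with $g_i(x^*)\le y_i^*\le\gamma_i$ and $f(x^*)^Ty^*=v_\varphi$. Then $y^*\in S^0$. A simplex $T$ containing $y^*$ survives Step 4 and has $\mathrm{LB}(T)\le v_\varphi$ by (3) and (4). The proof of Lemma 3, with $y^*$ in place of $g(x^*)$, thus gives $\mathrm{LB}(S_r)\le v_\varphi$.

If $(w^r,y)$ solves (3) for $S_r$, then $g_i(w^r)\le y_i\le\gamma_i$ for all $i$. By (4),

$$
v_\varphi\le\varphi(w^r)\le f(w^r)^Ty\le v_\varphi+K\delta(S_r),
$$

and Lemma 2 finishes the proof. ∎

## 6. Conclusion

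The dual of the bounding program underestimates $f(x)^Ty$ by at most a constant times the diameter of the simplex. With best-bound selection and bisection, this yields convergence and an error bound directly. The result holds for every instance of (LMP) when $\theta$ is free, and for the printed algorithm when $f\ge0$ on $X$. For other instances the printed algorithm can fail, and deleting the constraint $\theta\ge0$ repairs it.

## References

[1] X.-G. Zhou and B.-Y. Cao, "A simplicial branch and bound duality-bounds algorithm to linear multiplicative programming," *Journal of Applied Mathematics*, vol. 2013, Article ID 984168, 2013.

[2] R. Cambini, R. Riccardi, and D. Scopelliti, "Solving linear multiplicative programs via branch-and-bound: a computational experience," *Computational Management Science*, vol. 20, article 38, 2023.

[3] A. Ben-Tal, G. Eiger, and V. Gershovitz, "Global minimization by reducing the duality gap," *Mathematical Programming*, vol. 63, pp. 193–212, 1994.

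[4] M. Dür and R. Horst, "Lagrange duality and partitioning techniques in nonconvex global optimization," *Journal of Optimization Theory and Applications*, vol. 95, no. 2, pp. 347–369, 1997.

[5] H. P. Benson, "A simplicial branch and bound duality-bounds algorithm for the linear sum-of-ratios problem," *European Journal of Operational Research*, vol. 182, no. 2, pp. 597–611, 2007.

[6] R. Horst and H. Tuy, *Global Optimization: Deterministic Approaches*, Springer, Berlin, Germany, 1993.

[7] N. Dym, "Quasi branch and bound for smooth global optimization," arXiv:2005.13728, 2020.

[8] B. Kearfott, "A proof of convergence and an error bound for the method of bisection in $\mathbf R^n$," *Mathematics of Computation*, vol. 32, no. 144, pp. 1147–1153, 1978.
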